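# On the Complexity of Separable Integer Programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A polynomial is *separable* if it is a sum of polynomials in one variable each. It is shown that no algorithm decides whether two separable inequalities have a common solution in nonnegative integers, even when the degree and the number of variables are certain large constants. Hence Papadimitriou's bound on the smallest solution of an integer program has no computable analog for knapsack problems with unbounded variables and polynomial costs and weights of either sign. If one of the two inequalities is linear, the problem is decidable. It is strongly NP-complete when the other one is quadratic.

KEY WORDS AND PHRASES: separable integer programming, nonlinear knapsack problem, Hilbert's tenth problem, pseudopolynomial algorithms

## 1. *Introduction*

In the *separable knapsack problem* we are given polynomials $f_1,\dots,f_n,g_1,\dots,g_n$ in one variable with integer coefficients, and we ask: Does some $x\in\mathbb N^n$ satisfy

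$$
\begin{aligned}
F(x)&=f_1(x_1)+\cdots+f_n(x_n)\le 0,\\
G(x)&=g_1(x_1)+\cdots+g_n(x_n)\le 0\,?
\end{aligned}\tag{1}
$$

One may think of $F$ as the cost and of $G$ as the weight, with the budget and the capacity absorbed in the constant terms. The coefficients may have either sign, and the variables have no upper bounds. We write $d$ for the largest degree and $a$ for the largest absolute value of a coefficient.

For $d=1$ the problem is covered by Papadimitriou's pseudopolynomial algorithm for integer programs with a fixed number $m$ of equations [12]. His argument has two halves. The first is a bound $(an)^{O(m)}$ on the smallest solution, and the second is a dynamic program that takes the variables one at a time. Both have since been sharpened (see [5, 6, 15]). The dynamic program, however, makes no use of linearity. Given a bound $U$ on the variables, it solves (1) for fixed $d$ in time polynomial in $n$, $a$, and $U$. How far the method extends therefore depends only on the bound. We prove the following.

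(a) For certain fixed $n$ and $d$, problem (1) is undecidable, and no computable function of $a$ bounds its smallest solution (Theorem 1 and Corollary 1).

(b) If $F$ or $G$ is linear, then (1) is decidable, with $n$ and $d$ part of the input (Theorem 2).

(c) If $G$ is linear and $F$ is quadratic, then (1) is strongly NP-complete, and its smallest solution can be exponential in a power of $na$ (Theorem 3).

A single separable inequality is decided by minimizing each term. Thus (a) is best possible both in the number of inequalities and, by (b), in the number of nonlinear ones.

Nonlinear integer programming has long been known to be undecidable, as a consequence of the solution of Hilbert's tenth problem [7, 11]; see [9] for a survey. The usual reductions need either one constraint that mixes the variables freely or many simple constraints. Applied to a universal equation [8], together with $2yy'=(y+y')^2-y^2-y'^2$, they give an undecidable class with a fixed number of separable constraints, but they spend new constraints on every multiplication. The point of (a) is that two suffice. As for (c), linear constraints together with one quadratic inequality give a problem in $\mathcal{NP}$ [2], and minimizing a separable concave function subject to one equation and bounds on the variables is NP-hard [4]. The latter proof starts from Subset Sum, so it does not exclude a pseudopolynomial algorithm.

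Our proof of (a) uses the two inequalities to confine $x$ to a thin tube around a curve, whose parameter is essentially the Lagrange multiplier. We then show that the lattice points near one curve can encode an arbitrary Diophantine equation. The nearest precedent we know for packing such an equation into one parameter is the undecidability theorem of Adamczewski and Konieczny for generalized polynomials [1], where nested floor functions are available.

Fix once and for all a set $W\subseteq\mathbb N$ that is recursively enumerable but not recursive. By the Davis–Putnam–Robinson–Matiyasevich theorem [11], there is an integer polynomial $Q$ such that $t\in W$ if and only if $Q(t,y_1,\dots,y_\nu)=0$ has an integer solution. Our first lemma restates this as a question about vanishing coefficients in a series and in its square.

LEMMA 1. *There are positive integers $M<K$, with $M\equiv0$ and $K\equiv1\pmod 3$, and a set $J\subseteq\{M+1,\dots,K\}$ containing every $j\equiv 1\pmod 3$ in this range, with the following property. From $t\in\mathbb N$ and an integer $D\ge1$ one can compute integers $c_1,\dots,c_M$ such that the system*

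$$
\begin{aligned}
&r_i=c_i &&(1\le i\le M),\\
&r_j=0,\qquad 2r_{j+1}+\sum_{i=1}^{j-1}r_ir_{j-i}=0 &&(j\in J)
\end{aligned}\tag{2}
$$

*in the unknowns $r_1,\dots,r_{K+1}$ has an integer solution if $t\in W$, and has no solution with all components in $D^{-1}\mathbb Z$ if $t\notin W$.*

PROOF. Evaluate $Q$ by additions and multiplications, with a new unknown for each intermediate result and two new unknowns for copies of the inputs of each multiplication. Then $Q=0$ becomes a system of linear equations and equations $w=yy'$. Call the unknowns $w$ *products* and all others *plain*. In each equation $w=yy'$ the factors are two distinct plain unknowns that occur in no other multiplication.

For each original unknown $y_i$, add a plain unknown $\bar y_i$ and the equation $y_i=D\bar y_i$. The resulting system $\Sigma$ is solvable in $\mathbb Z$ if $t\in W$, and unsolvable in $D^{-1}\mathbb Z$ otherwise. Write its $\ell$th linear equation as $\sum_v c_{\ell v}v=0$, where $v$ ranges over all the unknowns and a symbol $o$ standing for 1. Only the coefficients $c_{\ell v}$ depend on $t$ and $D$.

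Take the free abelian group with a generator $e_v$ for each $v$ and a generator $e_\ell$ for each $\ell$. We single out three kinds of elements, all distinct:

- the *free positions* $e_v$, for $v\ne o$;
- the *constant positions*, namely $e_o$ with value 1, each $e_\ell-e_v$ with value $c_{\ell v}$, and, for each equation $w=yy'$, the element $e_y+e_{y'}-e_w$ with value $-1$;
- the *test positions*, namely each $e_\ell$ and, for each equation $w=yy'$, the element $e_y+e_{y'}$.

Let $\Pi$ be the set of free and constant positions. By inspecting the coordinates indexed by linear equations and by products, we see that the only ways to write a test position as a sum of two members of $\Pi$ are

$$
e_v+(e_\ell-e_v),\qquad e_y+e_{y'},\qquad e_w+(e_y+e_{y'}-e_w).\tag{3}
$$

Consider the linear functional with value 8 on $e_o$, 10 on the generators of plain unknowns, 15 on those of products, and 17 on each $e_\ell$. It lies between 2 and 9 on the constant positions, and is at least 10 on the free and test positions. Perturb it slightly to a rational functional that is injective on $\Pi\cup(\Pi+\Pi)$, and multiply by a suitable positive integer. This identifies the positions with positive multiples of 3, in such a way that (3) is still a complete list and some multiple $M$ of 3 lies strictly above the constant positions and strictly below the others. Let $K\equiv 1\pmod 3$ exceed all positions.

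For $i\le M$, let $c_i$ be the value of $i$ if it is a constant position, and 0 otherwise. Let $J$ consist of the test positions and those $j\in\{M+1,\dots,K\}$ for which either $j\equiv1\pmod 3$, or $j\equiv2\pmod 3$ and $j+1$ is not a free position.

In a solution of (2), the equations with $j\equiv1$ show by induction that $r_i=0$ whenever $3\nmid i$. Those with $j\equiv2$ then show that $r_i=0$ for all $i\notin\Pi$. Conversely, a vector supported on $\Pi$ satisfies all these equations. For such a vector, with $r_i=c_i$ for $i\le M$, and for a test position $j$, we have $r_j=r_{j+1}=0$. By (3), the sum $\sum_i r_ir_{j-i}$ is then $2\sum_v c_{\ell v}v$ or $2(yy'-w)$, where each unknown is read from its free position. The solutions of (2) thus correspond exactly to those of $\Sigma$. □

If $z+z^{-1}$ is an integer, then so is $z^j+z^{-j}$, and hence for large $z$ the power $z^j$ is almost an integer. The next lemma generalizes this familiar property of Pisot numbers. It is classical: the $P_j$ are the Faber polynomials, and the $\beta_{jk}$ are the Grunsky coefficients up to normalization (see [3]).

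LEMMA 2. *Let $\psi(z)=z+\sum_{i\ge1}r_iz^{-i}$, a finite sum. For each $j\ge1$ there is a monic polynomial $P_j$ of degree $j$ such that*

$$P_j(\psi(z))=z^j+\sum_{k\ge1}\beta_{jk}z^{-k},$$

*again a finite sum. The coefficients of $P_j$ and the $\beta_{jk}$ are integer polynomials in the $r_i$, and*

$$\beta_{j1}=jr_j,\qquad 2\beta_{j2}=j\Bigl(2r_{j+1}+\sum_{i=1}^{j-1}r_ir_{j-i}\Bigr).$$

PROOF. Starting from $\psi^j$, subtract multiples of $\psi^{j-1},\dots,\psi^0$ to remove the terms in $z^{j-1},\dots,z^0$ in turn. This gives $P_j$. Both $P_j(\psi)\psi'$ and $P_j(\psi)(\psi^2)'$ are derivatives of Laurent polynomials, so neither has a term in $z^{-1}$. The coefficients of $z^{-1}$ in them are $\beta_{j1}-jr_j$ and $2\beta_{j2}-js_j$, where $s_j=2r_{j+1}+\sum_i r_ir_{j-i}$ is the coefficient of $z^{-j}$ in $\psi^2$. □

So the second line of (2) says that $\beta_{j1}=\beta_{j2}=0$ for $j\in J$. This lets us turn (2) into a question about a single real number. Write $\|\cdot\|$ for the distance to the nearest integer. Given $c_1,\dots,c_M$, put

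$$\phi(z)=z+\sum_{i=1}^Mc_iz^{-i},\qquad
\delta(z)=\max\Bigl\{z^{M+1}\|\phi(z)\|,\ \max_{j\in J}z^3\|z^j\|\Bigr\}.$$

LEMMA 3. *There are positive integers $D$ and $q$, independent of $t$, such that the following are equivalent when the $c_i$ are computed from $t$ and $D$ by Lemma 1:*

(*a*) $t\in W$.

(*b*) *$\delta(z)=O(1)$ along some sequence of reals $z\to+\infty$.*

(*c*) *$\delta(z)=O(z^{1/q})$ along some sequence of reals $z\to+\infty$.*

PROOF

(a) $\Rightarrow$ (b). Form $\psi$ from an integer solution of (2). For each large integer $u$, let $z$ be the largest real solution of $\psi(z)=u$. Then $u=\phi(z)+O(z^{-M-1})$. For $j\in J$, Lemma 2 shows that the integer $P_j(u)$ equals $z^j+O(z^{-3})$.

(b) $\Rightarrow$ (c). Immediate.

(c) $\Rightarrow$ (a). Let $z$ run through the sufficiently large terms of the sequence, and let $u$ and $u_j$ be the integers nearest to $\phi(z)$ and $z^j$. We write $O^*(X)$ for $O(z^{\kappa/q}X)$, where $\kappa$ depends only on $M$, $K$, and $J$. The implied constant may depend on $t$ and on the sequence. The number of estimates below is bounded in terms of $K$, and we take $q$ larger than every $\kappa$ that occurs. Consequently, whenever we meet a rational with bounded denominator that is $O^*(z^{-1})$, it is zero for large $z$.

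Put $r_i=c_i$ for $i\le M$. We construct $r_{M+1},\dots,r_{K+1}$, depending on $z$, so that for $i=M,\dots,K+1$ the numbers $r_1,\dots,r_i$ are $O^*(1)$, they lie in $D_i^{-1}\mathbb Z$ for an integer $D_i$ depending only on $i$ and $M$, and

$$\varepsilon_i=u-\Bigl(z+\sum_{k=1}^ir_kz^{-k}\Bigr)=O^*(z^{-i-1}).$$

This holds for $i=M$ with $D_M=1$. Suppose that it holds for $i$. Apply Lemma 2 to $\psi(z)=z+\sum_{k\le i}r_kz^{-k}$ and any $j\in J$, and put

$$\gamma_0=P_j(u)-u_j,\qquad\gamma_1=-\beta_{j1},\qquad\gamma_2=-\beta_{j2}.$$

These rationals have a common denominator $D'$, a positive power of $D_i$ whose exponent depends only on $i$ and $j$. All the $\beta_{jk}$ are $O^*(1)$, and $u_j=z^j+O^*(z^{-3})$. Between $u$ and $\psi(z)$ the derivative of $P_j$ is $jz^{j-1}+O^*(z^{j-2})$. The mean value theorem therefore gives

$$\gamma_0+\gamma_1z^{-1}+\gamma_2z^{-2}=jz^{j-1}\varepsilon_i+O^*(z^{j-i-3})+O^*(z^{-3}).\tag{4}$$

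*Case* 1. $i\le K$. Choose $j\in\{i,i+1,i+2\}$ with $j\equiv1\pmod 3$. Since $M\equiv0$ and $K\equiv1$, we have $M<j\le K$, and so $j\in J$. Put $s=i+2-j\in\{0,1,2\}$. The right side of (4) is $O^*(z^{-s})$. Hence $\gamma_0,\dots,\gamma_{s-1}$ vanish, one after the other, and $\gamma_s=O^*(1)$. Now (4) reads

$$\gamma_sz^{-s}=jz^{j-1}\varepsilon_i+O^*(z^{-s-1}),$$

that is, $\varepsilon_i=(\gamma_s/j)z^{-i-1}+O^*(z^{-i-2})$. The construction continues with $r_{i+1}=\gamma_s/j$ and $D_{i+1}=jD'$.

*Case* 2. $i=K+1$. For every $j\in J$ the right side of (4) is $O^*(z^{-3})$, so $\gamma_0=\gamma_1=\gamma_2=0$. By Lemma 2, the numbers $r_1,\dots,r_{K+1}$ solve (2).

The integer $D_{K+1}$ does not depend on the $c_i$. We may therefore take $D=D_{K+1}$ from the start, and Lemma 1 gives $t\in W$. □

It remains to express Lemma 3 by one cost and one constraint, that is, by a program

$$\text{minimize } F(x)\qquad\text{subject to}\quad G(x)\le0,\quad x\in\mathbb N^n,\tag{5}$$

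with $F$ and $G$ as in (1).

THEOREM 1. *There are constants $n$ and $d$ such that from each $t\in\mathbb N$ one can compute a feasible program* (5), *with $n$ variables and degree at most $d$, which is unbounded if and only if $t\in W$.*

PROOF. Take $\phi$ and $q$ from Lemma 3. Let $J^+=J\cup\{1\}$, and put $h_1=M+2$ and $h_j=j+3$ for $j\in J$. Choose an integer $B\ge4(K+3)$ such that every $j\in J$ divides $B-6$, and put

$$b_0=B-1/q,\qquad b_j=B-2h_j\quad(j\in J^+).$$

All these numbers lie in $[B/2,B)$, and $j$ divides $b_j$ for $j\in J^+$. Choose an integer $E\ge B$ that is an integer multiple of $b_0$ and of every other $b_j$. For $j\in J^+$ put $p_j=E-b_j$. Then $E$ and $p_j$ are both positive multiples of $j$ and of $b_j$. With $T=2E-B$ we have

$$E\le T,\qquad E+p_j=T+2h_j,\qquad 2E-b_0=T+1/q.\tag{6}$$

None of these constants depends on $t$.

The program has a variable $w$ and the variables $v$ in the following table. To each of the latter we attach a *scale* $\sigma_v$ and a *weight* $\omega_v$, both functions of a real argument $s$.

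| variable $v$ | scale $\sigma_v(s)$ | weight $\omega_v(s)$ |
|---|---|---|
| $x_1$ | $\phi(s)$ | $s^{p_1}$ |
| $x_j,\ j\in J$ | $s^j$ | $s^{p_j}$ |
| $y_j,\ j\in J^+$ | $s^{b_j}$ | $s^E-s^{p_j}$ |
| $y_0$ | $s^{b_0}$ | $s^E$ |

The $x_j$ will be the integers near $\phi(z)$ and $z^j$. The $y_j$ make the weights add up to a multiple of $s^E$, and their scales are so fine that rounding them costs little. Define the *cost* of $v$ by $\chi_v(s)=\int_0^s\tau^E\omega_v'(\tau)\,d\tau$. With $k=|J|+2$,

$$\sum_v\omega_v(s)=ks^E,\qquad\sum_v\chi_v(s)=\tfrac k2s^{2E}.\tag{7}$$

We can compute rational polynomials $g_v$ and $f_v$ of degree at most $2E$ such that, for $s\ge1$,

$$g_v(\sigma_v(s))=\omega_v(s)+O(1),\qquad f_v(\sigma_v(s))=\chi_v(s)+O(1).$$

For $v\ne x_1$ there is no error, because every exponent in $\omega_v$ and $\chi_v$ is a multiple of the exponent of $\sigma_v$. For $v=x_1$ we apply Lemma 2 to $\phi$, and take $P_{p_1}$ and $\frac{p_1}{p_1+E}P_{p_1+E}$. The program is given by

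$$F=\sum_vf_v(v)-\tfrac k2w^2-y_0^{\,2E/b_0-1},\qquad G=kw-\sum_vg_v(v).$$

Multiplying by positive integers clears the denominators. There are $n=2|J|+4$ variables, and the degree is at most $d=2E$. Taking $w=0$ and all other variables large gives a feasible point.

In what follows, implied constants may depend on $t$. Fix $s_0\ge1$ such that $\frac12\le\phi'\le2$ on $[s_0,\infty)$. At a point of $\mathbb N^n$, define $\zeta_v\ge s_0$ by $\sigma_v(\zeta_v)=v$ if $v\ge\sigma_v(s_0)$, and put $\zeta_v=s_0$ for the finitely many other values of $v$. Then $g_v(v)=\omega_v(\zeta_v)+O(1)$ and $f_v(v)=\chi_v(\zeta_v)+O(1)$ at every point. Write $\zeta_0$ for $\zeta_{y_0}$. For any real $z\ge s_0$, let

$$
R_v=\int_z^{\zeta_v}(s^E-z^E)\,\omega_v'(s)\,ds
=\chi_v(\zeta_v)-\chi_v(z)-z^E\bigl(\omega_v(\zeta_v)-\omega_v(z)\bigr).
$$

Each weight is increasing on $[1,\infty)$, so $R_v\ge0$. Summing over $v$ and using (6) and (7), we obtain

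$$F+z^EG=\sum_vR_v-\tfrac k2(w-z^E)^2-\zeta_0^{\,T+1/q}+O(z^E),\tag{8}$$

uniformly in the point and in $z\ge s_0$.

Suppose first that $t\in W$, and let $z$ run through a sequence as in Lemma 3(b). Set each $v$ equal to the integer nearest to $\sigma_v(z)$, and set $w=\lfloor k^{-1}\sum_vg_v(v)\rfloor$. For large $z$ this point is feasible, and $G=O(1)$. The relative error $\zeta_v/z-1$ is $O(z^{-h_j})$ for $v=x_j$, because $\delta(z)=O(1)$. It is $O(z^{-b_j})$ for $v=y_j$, including $j=0$. Therefore

$$R_{x_j}=O(z^{E+p_j-2h_j})=O(z^T),\qquad R_{y_j}=O(z^{2E-2b_j})=O(z^T).$$

By (8), $F\le O(z^T)-(1+o(1))z^{T+1/q}$, which tends to $-\infty$.

Suppose, conversely, that $F\to-\infty$ along a sequence of feasible points. At each of them take $z=\max\{w^{1/E},s_0\}$. Then $w-z^E=O(1)$, and since $G\le0$, (8) gives

$$F\ge\sum_vR_v-\zeta_0^{\,T+1/q}-O(z^E).\tag{9}$$

We have $R_{y_0}=\frac12(\zeta_0^E-z^E)^2$. At points with $\zeta_0\ge2z$ this is at least $\zeta_0^{2E}/8$, and since $T+1/q<2E$, the right side of (9) is bounded below there. So eventually $\zeta_0<2z$. It now follows from (9) that $z\to\infty$ and that every $R_v$ is $O(z^{T+1/q})$.

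For $v=x_j$ we can write $R_v=z^{T+2h_j}\rho(\zeta_v/z)$, where

$$\rho(\tau)=p_j\int_1^\tau(s^E-1)s^{p_j-1}\,ds.$$

The function $\rho$ decreases on $[0,1]$, increases on $[1,\infty)$, and has $\rho(1)=0$ and $\rho''(1)>0$. Thus $\rho(\tau)$ is at least a positive constant times $\min\{(\tau-1)^2,1\}$, and we conclude that $\zeta_v/z-1=O(z^{-h_j+1/(2q)})$. In particular, eventually $\zeta_v>s_0$, so that $v=\sigma_v(\zeta_v)$. Hence

$$x_1=\phi(z)+O(z^{-M-1+1/(2q)}),\qquad x_j=z^j+O(z^{-3+1/(2q)})\quad(j\in J).$$

The $x_j$ are integers, so condition (c) of Lemma 3 holds, and $t\in W$. □

COROLLARY 1. *For the constants $n$ and $d$ of Theorem 1, problem* (1) *is undecidable, and no computable function of $a$ bounds the smallest solution of every solvable instance. The same is true of two separable equations of degree at most $d$ in $n+2$ nonnegative integer unknowns.*

PROOF. By Theorem 1, $t\notin W$ if and only if there is a $b\in\mathbb N$ for which $F+b\le0$, $G\le0$ has no solution. If (1) were decidable, the complement of $W$ would be recursively enumerable, and $W$ would be recursive. A computable bound would decide (1) by exhaustive search. For equations, add two slack variables. □

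Both $F$ and $G$ are nonlinear in this construction. We show next that this cannot be avoided. When one of them is linear, the tube that has to be searched surrounds a straight line of rational direction.

THEOREM 2. *There is an algorithm that decides* (1), *for all $n$ and $d$, whenever $F$ or $G$ is linear.*

PROOF. By symmetry, and after adding a slack variable, it is enough to decide

$$F(x)\le0,\qquad\sum_ja_jx_j=b,\qquad x\in\mathbb N^n.$$

We use induction on $n$, the case $n\le1$ being trivial. In particular, we can decide whether there is a solution in which a given variable has a given value.

If some $a_j=0$, we delete $x_j$ and replace $f_j$ by its minimum on $\mathbb N$, or replace $F$ by 0 if $f_j$ is unbounded below. If all $a_j$ have the same sign, there are finitely many candidates. Otherwise, by splitting the variables into residue classes we make all $|a_j|$ equal, and so we may assume that $a_j=\pm1$. By disposing of small values and translating the variables, we may also assume that each $f_j$ is either *concave* on $[0,\infty)$, possibly linear, or else *steep*, meaning convex on $[0,\infty)$ and of degree at least 2.

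Suppose that $a_i=a_j$ for some $i\ne j$ with $f_i$ concave. If $f_j$ is concave too, then for fixed $x_i+x_j$ the cost is least when $x_i=0$ or $x_j=0$. If $f_j$ is steep, then moving a unit from $x_j$ to $x_i$ lowers the cost whenever $x_j$ exceeds a computable constant. In both cases the induction applies. So we may assume that each concave variable is the only one of its sign.

If there is no concave variable, then $F\le0$ confines $x$ to a computable box. If there are two, then $n=2$ and the problem is one in a single variable. There remains the case of one concave variable, with $k=n-1$ steep variables of the opposite sign. Eliminating the concave variable, we are left with

$$\Phi(x)=\sum_{j=1}^kf_j(x_j)-h(X)\le0,\qquad X=\sum_{j=1}^kx_j\ge b',$$

for a polynomial $h$ and an integer $b'$.

By induction we may assume that no solution has $X=b'$ or some $x_j=0$. If solutions exist, take one with the least $X$ and, subject to this, the least $\Phi$. With $e_j$ denoting the unit vectors, it belongs to the set $S$ of real points satisfying

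$$x_j\ge1,\qquad\Phi(x)\le0<\Phi(x-e_1),\qquad\Phi(x)\le\Phi(x+e_i-e_j)\qquad\text{for all }i,j.$$

We claim that $S$ lies within a bounded distance of a line through the origin with rational direction. The claim suffices. Using Tarski's decision procedure for the reals [14], we find such a direction and distance by trying all candidates. The lattice points within that distance lie on finitely many computable lines, and on each of them the problem is one in a single variable.

To prove the claim, assume that $S$ is unbounded, and let $x$ tend to infinity in $S$. Put $d_j=\deg f_j$ and $\lambda=\min_i\bigl(f_i(x_i+1)-f_i(x_i)\bigr)$. The definition of $S$ and convexity give

$$f_j(x_j)-f_j(x_j-1)\le\lambda\le f_j(x_j+1)-f_j(x_j)$$

for every $j$. Hence $\lambda\to\infty$ and, uniformly,

$$x_j=\theta_j\lambda^{1/(d_j-1)}+O(1),\qquad f_j(x_j)=\lambda x_j/d_j+O(\lambda),\tag{10}$$

where $\theta_j>0$ and $\theta_j^{1-d_j}$ is the leading coefficient of $f_j'$.

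Let $p=\min_jd_j$. Then $\lambda$ has the order of $X^{p-1}$, and $\sum_jf_j(x_j)$ has the order of $X^p$. For large $x\in S$ we have $h(X-1)<\sum_jf_j(x_j)\le h(X)$. So $h$ has degree $p$ and a positive leading coefficient $\gamma$, and

$$\gamma X^p=\lambda\sum_jx_j/d_j+O(\lambda).\tag{11}$$

Let $X_0$ and $\Theta$ be the sums of the $x_j$ and of the $\theta_j$ over those $j$ with $d_j=p$, and let $X_1=X-X_0$. By (10), $X_0=\Theta\lambda^{1/(p-1)}+O(1)$ and $X_1=o(X_0)$. The leading terms of (11) give $p\gamma\Theta^{p-1}=1$. Consequently,

$$\gamma X^p\ge\gamma X_0^p+p\gamma X_0^{p-1}X_1=\lambda X_0/p+(1+o(1))\lambda X_1+O(\lambda).$$

The right side of (11) is at most $\lambda X_0/p+\lambda X_1/3+O(\lambda)$. Thus $X_1=O(1)$. As every $x_j$ tends to infinity, all the $d_j$ must equal $p$.

The positive numbers $\theta_j/\Theta$ therefore add up to 1, and their $(p-1)$th powers are rational. Any complex embedding of the field they generate multiplies each of them by a root of unity and preserves their sum. Comparing real parts, we see that it fixes each of them. So they are rational, and the claim follows from (10). □

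Theorem 2 leaves open whether a pseudopolynomial algorithm survives when the constraint is linear. Unless $\mathcal P=\mathcal{NP}$, it does not, even for quadratic costs. To see this, consider a list of conditions $\lambda\not\equiv s_i\pmod{m_i}$, where each $m_i$ is even and at least 4, and $0\le s_i<m_i$. Call an integer $\lambda$ *admissible* if it meets them all.

LEMMA 4. *From such a list one can construct, in time polynomial in $\sum_im_i$, an instance of* (1) *with $F$ quadratic, $G$ linear, and $n$ and $a$ polynomial in $\sum_im_i$, which is solvable if and only if there is an admissible integer. Moreover, for each solution $x$ there is an admissible integer between $0$ and $(1+\max_jx_j)\max_im_i$.*

PROOF. Let $m\ge4$ be even, and let $\Delta(\lambda)$ be the squared distance from $\lambda$ to $m\mathbb Z$. For integer $\lambda$, the sum $\sum_{s=0}^{m-1}\Delta(\lambda-s)$ is a constant $C_m$, and

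$$2\Delta(\lambda)-\Delta(\lambda-1)-\Delta(\lambda+1)=\begin{cases}2m-2&\text{if }\lambda\equiv m/2\pmod m,\\-2&\text{otherwise.}\end{cases}$$

For a condition $\lambda\not\equiv s\pmod m$, list all $m$ residue classes modulo $m$, and replace the two classes of $s+m/2\pm1$ by two more copies of the class of $s+m/2$. The squared distances from an integer $\lambda$ to the listed classes add up to $C_m-2$ if $\lambda$ meets the condition, and to $2m$ more if it does not.

Join the lists for all the conditions. For real $\lambda$, let $\Psi(\lambda)$ be the sum of the squared distances to all listed classes, and let $C=\sum_i(C_{m_i}-2)$. Then $\Psi=C$ at admissible integers, and $\Psi\ge C+8$ at all other integers. The function $\Psi$ has Lipschitz constant at most $L=\sum_im_i^2$. Now append $L^2$ copies of the class $\mathbb Z$. If $\lambda^*$ is an integer nearest to $\lambda$, the new sum of squared distances is

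$$\Psi(\lambda)+L^2\|\lambda\|^2\ge\Psi(\lambda^*)-L\|\lambda\|+L^2\|\lambda\|^2\ge\Psi(\lambda^*)-\tfrac14.\tag{12}$$

Let the classes be $\mu_j\mathbb Z+\nu_j$, with $0\le\nu_j<\mu_j$, for $j=1,\dots,k$, and abbreviate $\mu_jx_j+\nu_j$ by $X_j$. Our instance, in the variables $x_1,\dots,x_k,y$, is

$$k\sum_jX_j^2-y^2\le kC,\qquad y\le\sum_jX_j.$$

Given a solution, let $\lambda$ be the mean of the $X_j$. Since $0\le y\le k\lambda$, we get $\sum_j(X_j-\lambda)^2\le C$. By (12), $\lambda^*$ is admissible, and it lies between 0 and $\max_jX_j$.

Conversely, if there is an admissible integer, then by periodicity there is a large positive one, $\lambda$. Choose each $X_j$ nearest to $\lambda$ in its class, and put $y=\sum_jX_j$. Then

$$\sum_jX_j^2-y^2/k\le\sum_j(X_j-\lambda)^2=C.\qquad\square$$

The encoding of truth values by residues in the next proof is due to Stockmeyer and Meyer [13]. Lagarias [10] used congruence conditions in a similar way to prove simultaneous Diophantine approximation hard.

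THEOREM 3. *Problem* (1) *with $F$ quadratic and $G$ linear is strongly NP-complete. Furthermore, for some $\epsilon>0$ there are solvable instances of this kind, with $na$ arbitrarily large, in which every solution has a component exceeding $2^{(na)^\epsilon}$.*

PROOF. A solvable system of linear constraints and one quadratic inequality in integer variables has a solution of polynomial bit length [2, Theorem 1]. So the problem is in $\mathcal{NP}$.

Given an instance of 3SAT with $r$ variables, let $\pi_1,\dots,\pi_r$ be the first $r$ odd primes. An integer $\lambda$ represents the assignment in which the $i$th variable is true if and only if $\pi_i$ divides $\lambda$. Every assignment is represented. Whether a clause is satisfied depends only on $\lambda$ modulo twice the product of its primes, and we forbid each residue that falsifies it. The sum of all the moduli is polynomial in the length of the formula. Lemma 4 therefore gives a reduction with polynomially bounded coefficients.

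For the last statement, forbid all residues except $-1$ modulo $2\pi_i$, for $i=1,\dots,r$. The least nonnegative admissible integer is $2\pi_1\cdots\pi_r-1\ge2^r$, whereas $n$, $a$, and the moduli are polynomial in $r$. Apply the last assertion of Lemma 4. □

The same proof works when the linear constraint is an equation. Thus the bound $(an)^{O(m)}$ of [12] fails for a single equation as soon as a separable quadratic cost is allowed.

*Note.* The constants $n$ and $d$ in Theorem 1 are enormous, and we have not tried to reduce them. The proof uses the nonnegativity of the variables, and we make no claim for variables ranging over all of $\mathbb Z$. Two cases lying between Corollary 1 and Theorem 2 are also not settled here: a single separable *equation*, and a separable cost subject to *two* linear equations.
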